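# Minimum Cost Network Error Correction Flow in Two-Way Networks: The Cut-Set Bound Is Exact for One Byzantine Edge but Not for Two

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the cheapest allocation of edge-flows that protects a unicast or multicast transmission against an omniscient adversary controlling a fixed, unknown set of at most $z$ directed edges. We consider two-way networks, in which every edge is paired with an opposite edge. The topology is otherwise arbitrary, subject to the connectivity needed for feasibility, and the two directions of a link have unrelated prices. For $z=1$, we prove that the feasible region of deterministic zero-error codes equals the cut-set outer bound. The minimum cost is therefore the value of a linear program of polynomial size, and one Byzantine edge costs exactly as much as one failed edge of known location. The proof uses a network code over a polynomial ring in which a few inner products expose every harmful modification of one edge. For every $z\ge2$, we construct a two-way network in which the cut-set bound is not achievable with zero error. Finally, if the source may toss coins that the adversary cannot predict, and a vanishing error probability is allowed, the bound is exact in two-way networks for every $z$.**

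***Index Terms*—Byzantine adversary, network error correction, unequal link capacities, cut-set bound, feedback, minimum cost.**

## I. Introduction

Network error correction protects a message against an adversary who rewrites the symbols on some edges. When all edges of an acyclic network have the same capacity, the best rate is determined by a minimum cut [2].

Much less is known for unequal capacities. Kim, Ho, Effros, and Avestimehr [3] found the capacity of two-node networks and of some four-node and zigzag networks, and showed that linear codes are insufficient. Kosut, Tong, and Tse [4] attained a cut-set bound for one adversarial node in a class of planar networks. When one edge from a prescribed set is attacked, deciding whether a rate is exactly achievable is as hard as multiple-unicast network coding [5]. Recent work on restricted adversaries gives bounds and treats particular families of networks [6], [7]. With shared secrets, an erasure bound can be attained [8].

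Xiao, Li, Zhao, Xu, and Wang [1] put a price on each edge and asked for the cheapest flow that supports a given rate. They characterized feasibility, derived a cut-set outer bound, and gave an algorithm that allocates the flow on disjoint paths. They left the minimum cost for general topologies and prices open.

This paper considers that problem when links can be used in both directions. Since flow is paid for, a reverse edge is not a free resource. Its price may be enormous, so a scheme that echoes the data for verification need not be anywhere near optimal. An exact solution must also work when the reverse traffic is negligible.

*Example 1:* Join the source to a relay by three links, and the relay to the sink by $b\ge3$ links. Forward edges have price 1, reverse edges have any price, and $z=1$. The disjoint-path allocation of [1] costs $6R$ at rate $R$. The cut-set bound is $(3/2+b/(b-1))R$, and it is attained by applying the two-node scheme of [3] on each hop.

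In this example the relay can decode. In general, cheap routes pass through nodes that must mix packets which they can neither decode nor compare with a second copy. This is the main difficulty.

The following results concern two-way networks in which each sink is joined to the source by $2z+1$ link-disjoint paths. Without this condition no zero-error code of positive rate exists.

1) For $z=1$, we determine the entire zero-error feasible region, for any number of sinks. It equals the cut-set bound of [1]. The minimum cost flow is given by the linear program that Brightwell, Oriolo, and Shepherd [9] studied for ordinary edge failures.
2) For every $z\ge2$, this statement is false. The minimum cost can exceed the cut-set value by any factor below $9/8$, in a network with nine nodes and parallel links.
3) For every $z$, the cut-set bound is exact if the source tosses unpredictable coins and a vanishing error probability is allowed. No shared secret is needed.

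Several ingredients come from earlier work. We use the algebraic description of network codes in [10]. Indeterminate coefficients are made inexpensive by a large box of monomials, as in interference alignment [11]. Checks based on inner products go back to Behrend's sphere construction [12]. Related checks appear in polytope codes [4], [13] and in equality testing on graphs [14]. Spreading the expense of a diagnosis over many blocks is known as dispute control [15], [16]. The count in Section VI is in the spirit of the abundance arguments of [17]. The central new step is Lemma 3, which shows that inner products detect one adversarial edge at the full cut-set rate, whatever the topology.

*Paper Outline:* Section II formulates the problem, and Section III states the results. Section IV constructs the code. Section V treats one Byzantine edge, Section VI treats two or more, and Section VII treats randomized codes. Section VIII concludes the paper.

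*Notations:* Calligraphic letters denote sets, and $\mathbf f=(f_e)$ denotes a list indexed by edges. Logarithms are binary. For a node set $\mathcal S$, $\mathcal E(\mathcal S)$ is the set of edges with at least one end in $\mathcal S$.

## II. Problem Formulation

We use the model of [1]. The network is a finite directed multigraph $\mathcal G=(\mathcal V,\mathcal E)$ without loops. It has a source $s$ and a set $\mathcal D$ of sinks, each of which demands the message.

A code of length $N$ and rate $R>0$ has at least $2^{NR}$ messages and runs for $N$ steps. In each step, each edge carries a symbol from an alphabet fixed in advance, possibly a trivial one. The symbol is a function of what the tail has received earlier, and also of the message if the tail is $s$. The code is *on the flow* $\mathbf f$ if the product of the alphabet sizes on each edge $e$ is at most $2^{Nf_e}$.

The adversary knows the code and the message. It selects at most $z$ directed edges, keeps this selection throughout the transmission, and replaces their symbols arbitrarily. A flow is feasible if it carries a code of rate $R$ with which every sink always decodes correctly. Let $\mathcal F_{R,z}$ be the closure of the set of feasible flows. Given prices $\psi_e\ge0$, the allocation problem is to minimize $\sum_e\psi_ef_e$ over $\mathcal F_{R,z}$.

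In a *randomized code*, the source may also toss coins. The adversary sees every coin as soon as it is tossed, but not earlier. Let $\mathcal F^{\rm rnd}_{R,z}$ be the closure of the set of flows that carry randomized codes of rate $R$ with arbitrarily small error probability, uniformly over messages and attacks.

*Definition 1 (Two-Way Network):* A network is *two-way* if its edges are partitioned into pairs of opposite edges, called *links*. It is *$z$-admissible* if, in addition, every sink is joined to $s$ by $2z+1$ link-disjoint paths.

The two edges of a link have separate flows and prices, and count separately toward $z$. By [1, Theorem 1] and Menger's theorem, $\mathcal F_{R,z}$ is nonempty in a two-way network exactly when the network is $z$-admissible. We discard nodes that are not connected to $s$, and write $\partial(\mathcal S)$ for the number of links with exactly one end in $\mathcal S$.

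*Definition 2 (Cut-Set Region):* A flow $\mathbf f\ge\mathbf 0$ *survives* an edge set $\mathcal U$ if, for each sink $t$, some classical $s$–$t$ flow of value $R$ is bounded by $\mathbf f$ and vanishes on $\mathcal U$. The region $\mathcal B_{R,z}$ consists of the flows that survive every set of at most $z$ edges.

By the max-flow min-cut theorem, $\mathbf f\in\mathcal B_{R,z}$ if and only if
$$\sum_{e\in\mathcal E_c^F\setminus\mathcal A}f_e\ge R\tag{1}$$
whenever $\mathcal E_c^F$ is the forward edge set of a source-sink cut and $|\mathcal A|\le z$. In a $z$-admissible network every such cut has more than $z$ backward edges. Hence (1) is precisely the outer bound of [1, Theorem 2 and Section IV-C].

*Proposition 1 (Outer Bound):* $\mathcal F_{R,z}\subseteq\mathcal F^{\rm rnd}_{R,z}\subseteq\mathcal B_{R,z}$.

*Proof:* The first inclusion is immediate. Suppose that the sum in (1) is $R'<R$, and let the adversary put constants on $\mathcal A$. The output of the sink is then a function of the symbols on $\mathcal E_c^F\setminus\mathcal A$. A uniform message is decoded correctly with probability at most $2^{N(R'-R)}\le2^{R'-R}<1$. □

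## III. Feasible Region and Minimum Cost

*Theorem 1 (One Byzantine Edge):* In every 1-admissible two-way network,
$$\mathcal F_{R,1}=\mathcal B_{R,1}.$$

*Theorem 2 (Two or More Byzantine Edges):* Let $z\ge2$ and $1\le\lambda<9/8$. There are a $z$-admissible two-way network with nine nodes and one sink, and nonnegative prices, such that
$$\min_{\mathbf f\in\mathcal F_{R,z}}\sum_e\psi_ef_e>\lambda\min_{\mathbf f\in\mathcal B_{R,z}}\sum_e\psi_ef_e .$$
Here the left side is read as an infimum if it is not attained.

*Theorem 3 (Randomized Codes):* For every $z$, in every $z$-admissible two-way network,
$$\mathcal F^{\rm rnd}_{R,z}=\mathcal B_{R,z}.$$

*Interpretation of the Theorems:* In the settings of Theorems 1 and 3, the minimum cost flow is an optimal solution of
$$\begin{aligned}\text{minimize}\quad&\textstyle\sum_e\psi_ef_e\\
\text{s.t.}\quad&\mathbf g^{t,\mathcal A}\text{ is a classical }s\text{–}t\text{ flow of value }R,\\
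&\mathbf 0\le\mathbf g^{t,\mathcal A}\le\mathbf f,\qquad g_e^{t,\mathcal A}=0\ \ (e\in\mathcal A),\end{aligned}\tag{2}$$
where $t$ ranges over $\mathcal D$ and $\mathcal A$ over the sets of $z$ edges. This linear program has $O(|\mathcal D||\mathcal E|^{z+1})$ variables and constraints, so it is solvable in polynomial time for fixed $z$.

Theorem 1 is also a capacity theorem. Give the edges of a 1-admissible two-way network any positive capacities, however unequal in the two directions. The zero-error capacity against one Byzantine edge is then
$$\min_{t\in\mathcal D}\ \min_{a\in\mathcal E}\ \operatorname{maxflow}_{\mathcal G-a}(s,t).$$

## IV. A Code That Detects One Byzantine Edge

This section applies to every directed network, with or without cycles.

### A. Construction

An *$r$-flow* $\phi$ to a sink $t$ is a list of $r$ simple directed paths from $s$ to $t$, with repetitions allowed. Let $\phi(e)$ be the number of these paths that use $e$. Fix a finite family $\Phi$ of $r$-flows, and put
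$$c_e=\max_{\phi\in\Phi}\phi(e).\tag{3}$$

Split each edge $e$ into $c_e$ *lanes*, and add $r$ input lanes entering $s$. Whenever lane $i$ ends where lane $j$ starts, introduce an indeterminate $\alpha_{ji}$. Let $k$ be the number of indeterminates.

Each lane carries a *packet*, which is a row of $n$ polynomials in $\alpha$. The coding rule is $x_j=\sum_i\alpha_{ji}x_i$. In matrix form,
$$x=Kx+Lu,\tag{4}$$
where $u$ lists the packets on the input lanes and $x$ lists all other packets.

Each indeterminate occurs in exactly one entry of $K$ or $L$. Therefore $\delta=\det(I-K)$ and the entries of $\operatorname{adj}(I-K)L$ have degree at most one in each indeterminate. The constant term of $\delta$ is 1.

Each $\phi\in\Phi$ defines a *routing point*. Place its paths on disjoint lanes, starting the $i$th path at the $i$th input lane. Set $\alpha_{ji}=1$ if $j$ follows $i$ on a path, and $\alpha_{ji}=0$ otherwise. At this point, $K$ and its principal submatrices are nilpotent.

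A *block* is an $r\times n$ array $m$ of polynomials, with degree less than $d$ in each indeterminate and coefficients in $\{0,\dots,n-1\}$. It holds
$$\nu=rnd^k\log n$$
bits. The source sets $u=\delta m$. Then (4) has the polynomial solution
$$x^*=\operatorname{adj}(I-K)Lm .$$

Call an array over $\mathbb Z[\alpha]$ *small* if its degree in each indeterminate is at most $d$ and its coefficients have absolute value at most $Cn$. Here $C$ is the sum of the absolute values of all coefficients in $\delta$ and in $\operatorname{adj}(I-K)L$. Thus $u$ and $x^*$ are small.

The nodes compute in the finite ring
$$\mathbb Z[\alpha]\big/\big(p,\ \alpha_{ji}^{d+2}\text{ for all }i,j\big),\qquad p=2C'n+1.\tag{5}$$
The integer $C'\ge C$ depends only on the lanes, and is fixed in the proof of Lemma 3. We identify a ring element with its representative that has degree at most $d+1$ in each indeterminate and coefficients in $[-C'n,C'n]$.

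In step $\tau=0,\dots,k(d+1)$, every lane carries the coefficients of the monomials of total degree $\tau$. These depend only on incoming coefficients of total degree $\tau-1$, so the schedule is causal even on cycles. Without an attack, it produces $x^*$.

For an edge set $\mathcal U$, the code *masked by $\mathcal U$* is obtained by zeroing the rows and columns of $K$ and $L$ that belong to lanes of $\mathcal U$, and recomputing $\delta$. Packets arriving on $\mathcal U$ are thus ignored. The blocks, the ring, and the schedule are unchanged.

*Lemma 1:* Suppose that $\Phi$ contains a flow to $t$ that avoids $\mathcal U$, and that no edge outside $\mathcal U$ is attacked. If $s$ and the tails of all edges outside $\mathcal U$ run the code masked by $\mathcal U$, then $t$ can recover $m$.

*Proof:* Masking only deletes terms from $\delta$ and $\operatorname{adj}(I-K)L$. The masked solution is therefore small, and $t$ knows its incoming packets outside $\mathcal U$ as integer polynomials. The transfer matrix from $u$ to these packets has rank $r$ at the routing point of the given flow, hence also over $\mathbb Q(\alpha)$. So the packets determine $u$, and therefore $m$. □

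*Lemma 2:* Suppose that $\mathbf f$ survives each of $\mathcal U_1,\dots,\mathcal U_J$, and let $\varepsilon>0$. One can choose $r$, $\Phi$, and $d$ such that:

1) for every sink $t$ and every $j$, some flow to $t$ in $\Phi$ avoids $\mathcal U_j$;
2) for all large $n$, one block uses at most $(f_e+\varepsilon)\nu/R$ bits on each edge $e$.

*Proof:* By integrality of maximum flows, the required $r$-flows exist within the capacities $\lceil rf_e/R\rceil$. Hence $Rc_e/r\le f_e+R/r$. Edge $e$ carries
$$c_e\,n(d+2)^k\log p=\frac{\nu}{R}\cdot\frac{Rc_e}{r}\Big(1+\frac2d\Big)^k\frac{\log p}{\log n}$$
bits. Take $r$ large, then $d$ large, and then $n$ large. □

### B. Detection by Inner Products

Let $w_v$ be the array of packets received by a node $v\ne s$. The *fingerprint* of $v$ is the Gram matrix $w_vw_v^{\mathsf T}$, computed in $\mathbb Z[\alpha]$, if $w_v$ is small. Otherwise it is a special symbol. For fixed $\Phi$ and $d$, a fingerprint has $O(\log n)$ bits, which is negligible compared with $\nu$.

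*Lemma 3 (Detection):* Suppose that, for every sink $t$ and every edge $e$, some flow to $t$ in $\Phi$ avoids $e$. Run the unmasked code while one edge $a$ is attacked. If the fingerprints of $\mathrm{Head}(a)$ and of all sinks have their attack-free values, then every node receives its attack-free packets.

*Proof:* Put $h=c_a$. If $h=0$, no data cross $a$, so assume that $h\ge1$. By (3), some $\phi\in\Phi$ has $\phi(a)=h$. Let $t$ be its sink, and let $\phi'\in\Phi$ be a flow to $t$ that avoids $a$.

Let $y$ be the $h\times n$ array received on $a$, and let $w=w_t$. A star denotes an attack-free value. By hypothesis, $y$ and $w$ are small, and
$$yy^{\mathsf T}=y^*y^{*\mathsf T},\qquad ww^{\mathsf T}=w^*w^{*\mathsf T}.\tag{6}$$

*(Step 1) Exact linear relations.* List the lanes of $a$ last, and write
$$K=\begin{pmatrix}K_1&K_2\\K_3&0\end{pmatrix},\qquad L=\begin{pmatrix}L_1\\L_2\end{pmatrix},\qquad\delta_1=\det(I-K_1).$$
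In the ring (5), the packets $x_1$ on the other lanes satisfy
$$(I-K_1)x_1=L_1u+K_2y.\tag{7}$$

Solving this equation formally over $\mathbb Q(\alpha)$ expresses the packets entering $t$ as $Pu+Qy$. If $a$ enters $t$, the corresponding rows of $(P\ \ Q)$ are $(0\ \ I)$. It also expresses the packets sent into $a$ as $Su+Ty$, where
$$S=K_3(I-K_1)^{-1}L_1+L_2,\qquad T=K_3(I-K_1)^{-1}K_2 .$$

The entries of $\delta_1P$ and $\delta_1Q$, like $\delta_1$ itself, are integer polynomials of degree at most one in each indeterminate. Multiplying (7) by the adjugate of $I-K_1$ gives
$$\delta_1w=(\delta_1P)u+(\delta_1Q)y$$
in the ring (5). Since $u,y,w$ are small, both sides, computed over $\mathbb Z$, have degree at most $d+1$ in each indeterminate. Their coefficients are bounded by $n$ times a constant that depends only on the lanes. Choose $C'$ to be at least this constant for every $a$. The equality then holds in $\mathbb Z[\alpha]$. Together with (4) for $x^*$, this gives the identities
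$$w=Pu+Qy,\qquad w^*=Pu+Qy^*,\qquad y^*=Su+Ty^*.\tag{8}$$
We may evaluate (6) and (8) at any real point $\alpha$ with $\delta_1\ne0$.

*(Step 2) Choice of real points.* Let $W$ be a real matrix with $r$ rows and one column for each lane entering $t$. Call a real pair $(\alpha,W)$ *good* if $\delta_1$, $\det(WP)$, and $\det(I-T)$ are nonzero, and the $h\times h$ matrix
$$Z=(I-T)^{-1}S(WP)^{-1}WQ$$
has $h$ distinct positive eigenvalues. The good pairs form an open set. We show that this set is nonempty.

Consider the two rational functions of $(\alpha,W)$
$$\det(WP),\qquad\det\begin{pmatrix}WP&WQ\\S&0\end{pmatrix}.\tag{9}$$
At the routing point of $\phi'$, let $W$ select the last lanes of the $r$ paths. Then $\delta_1=1$ and $WP=I$.

Now take the routing point of $\phi$, with the corresponding $W$. Again $\delta_1=1$. Every lane of $a$ is used, and no path uses $a$ twice. Cutting the paths at $a$ thus matches the $r+h$ inputs $(u,y)$ bijectively with the $r$ selected lanes at $t$ and the $h$ entrances of $a$. No row of $y$ is matched with an entrance of $a$. So the second matrix in (9) is a permutation matrix.

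Neither function in (9) vanishes identically. Fix a real pair at which both of them and $\delta_1$ are nonzero. By the Schur complement formula,
$$Z_0=S(WP)^{-1}WQ$$
is invertible there. Let $\Lambda=\theta\operatorname{diag}(1,\dots,h)$, with $\theta>0$ so small that $Z_0+T\Lambda$ is invertible, and put
$$M=\Lambda(Z_0+T\Lambda)^{-1}.$$

All lanes of $a$ have the same tail, and they have an independent coefficient for every lane entering that tail. Hence replacing $(K_3,L_2)$ by $(MK_3,ML_2)$ gives another real point $\alpha$. This change preserves $P$, $Q$, and $\delta_1$, and replaces $(S,T)$ by $(MS,MT)$. The definition of $M$ gives
$$(I-MT)\Lambda=MZ_0 .$$
So $I-MT$ is invertible, and the new value of $Z$ is $\Lambda$. The new pair is good.

*(Step 3) Equality in the triangle inequality.* Evaluate everything at an arbitrary good pair, and put $F=(I-T)^{-1}S(WP)^{-1}W$. By (8),
$$Fw=y^*+Zy,\qquad Fw^*=y^*+Zy^*.$$
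Let $\xi$ be a real left eigenvector of $Z$, with eigenvalue $\mu>0$. By (6), the Euclidean norms in $\mathbb R^n$ satisfy
$$\|\xi y\|=\|\xi y^*\|,\qquad\|\xi y^*+\mu\,\xi y\|=(1+\mu)\|\xi y^*\|.$$
Squaring gives $\langle\xi y,\xi y^*\rangle=\|\xi y^*\|^2$, and therefore $\|\xi y-\xi y^*\|^2=0$. The left eigenvectors span $\mathbb R^h$, so $y=y^*$ at this point.

The polynomial arrays $y$ and $y^*$ thus agree on a nonempty open set, and are identical. Since $I-K_1$ is invertible over the ring (5), equation (7) shows that all other packets are attack-free as well. □

*Interpretation of the Lemma:* An inner-product check succeeds when the coding coefficients have a suitable positivity property. Different attacked edges may call for different coefficients. A single polynomial transmission can be evaluated at every real point, so the analysis may choose the coefficients after the attacked edge is known.

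## V. Tightness for One Byzantine Edge

To turn detection into correction, the source locates the attack once, and the affected part of the network is masked. Some nodes are too poorly connected to report reliably. The next two lemmas show that this causes no loss.

*Lemma 4:* Let $\mathbf f\in\mathcal B_{R,z}$ in a two-way network. Let $\mathcal S$ contain neither $s$ nor a sink, and let $\mathcal A$ be an edge set with $|\mathcal A|+\lfloor\partial(\mathcal S)/2\rfloor\le z$. Then $\mathbf f$ survives $\mathcal A\cup\mathcal E(\mathcal S)$.

The *core* consists of $s$ and the nodes joined to $s$ by three link-disjoint paths. A *pocket* is a connected component of the network with the core removed.

*Lemma 5:* Every pocket $\mathcal S$ has $\partial(\mathcal S)\le2$.

Both lemmas are proved in Appendix A.

*Proof of Theorem 1:* By Proposition 1, it suffices to show that every $\mathbf f\in\mathcal B_{R,1}$ lies in $\mathcal F_{R,1}$.

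A *unit* is either a single edge between core nodes, or the set $\mathcal E(\mathcal S)$ for a pocket $\mathcal S$. The units partition $\mathcal E$. By Lemmas 4 and 5, $\mathbf f$ survives every unit. Fix $\varepsilon>0$ and apply Lemma 2 to the units. The resulting family $\Phi$ satisfies the hypothesis of Lemma 3.

All sinks are in the core. The source and any core node can communicate *reliably* in either direction, by repeating a symbol on three link-disjoint paths and taking the majority.

The transmission consists of frames. Every frame has the same four phases.

1) *Data:* One block is sent by the code of Section IV.
2) *Check:* Each node other than $s$ sends its fingerprint to $s$. Core nodes do so reliably. Other nodes use a fixed simple path.
3) *Report:* Each core node reliably sends one bit to $s$.
4) *Announcement:* The source reliably sends "accept", "alarm", "wait", or the name of a unit to each core node.

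Pocket nodes always run the unmasked code, send their fingerprints, and relay the control symbols. They keep no state between frames. The core nodes pass through at most three stages.

*(Stage 1) Detection.* The unmasked code is used. The source knows the block, and compares the received fingerprints with their attack-free values. If they all agree, it announces "accept".

Such a block is decoded correctly. Indeed, the fingerprints of the core nodes arrive intact. So does the fingerprint of the head of the attacked edge, because a simple path starting at a node uses no edge entering that node. Lemma 3 applies, followed by Lemma 1 with $\mathcal U=\varnothing$.

At the first disagreement, the source announces "alarm".

*(Stage 2) Diagnosis.* Each core node uses the following report phases to tell $s$ every symbol that it sent or received in the data and check phases of the failed frame. This takes a fixed number $\ell$ of frames, during which the data and check phases carry dummy symbols.

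From the symbols that core nodes sent into a unit, the source computes what that unit would have delivered to the core without an attack. Call the unit *faulty* if it delivered something else. A faulty unit contains the attacked edge.

At least one unit is faulty. Otherwise, induction over the steps of the two phases shows that all core nodes sent and received their attack-free symbols, and there would have been no alarm. The source announces a faulty unit $\mathcal U$.

*(Stage 3) Masking.* The core nodes use the code masked by $\mathcal U$ for the rejected block and all remaining blocks. Fingerprints are ignored. For nodes in pockets whose unit is not $\mathcal U$, the masked and unmasked rules coincide. By Lemma 1, all sinks decode all these blocks correctly.

Thus $B$ blocks are delivered with zero error in $B+\ell+1$ frames. The last three phases use $O(\log n)$ bits, and the number of steps in a frame does not depend on $n$. Fix $n$ so large that a frame takes at most $\nu/(2R)$ steps and uses at most $(f_e+2\varepsilon)\nu/R$ bits on each edge $e$. This fixes $\ell$.

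For large $B$, we obtain a code of length $N=\lfloor B\nu/R\rfloor$ and rate $R$ on the flow $(f_e+3\varepsilon)$. Letting $\varepsilon\to0$ completes the proof. □

## VI. Failure for Two Byzantine Edges

### A. The Network

Fix $z\ge2$ and an integer $b\ge2z+1$. A *bundle* consists of $b$ parallel edges, each with flow $1/(b-z)$. The nodes are $s,w_1,w_2,w_3,u_2,u_3,v_2,v_3,t$. The forward edges and their flows $\mathbf f$ are as follows.

| Type | Connections |
|---|---|
| One bundle each | $sw_1,\ sw_2,\ sw_3,\ w_1u_2,\ u_2u_3,\ u_3t,\ w_1v_2,\ w_1v_3,\ v_2t,\ v_3t$ |
| One edge of flow 1 each | $w_2u_2,\ w_3u_3$ |
| Two parallel edges of flow 1 each | $w_2v_2,\ w_3v_3$ |
| $z-2$ direct edges of flow 3 | $st$ |

Every listed edge has a reverse edge of flow 0. The bundles along $sw_1v_2t$ make the network $z$-admissible.

*Lemma 6:* $\mathbf f\in\mathcal B_{3,z}$.

*Proof:* After at most $z$ edges are deleted, each bundle retains flow at least 1. If a direct edge remains, it suffices. Otherwise, at most two other edges were deleted.

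- If both edges $w_2v_2$ were deleted, use $sw_1v_2t$, $sw_2u_2u_3t$, and $sw_3v_3t$.
- If both edges $w_3v_3$ were deleted, use $sw_1v_3t$, $sw_2v_2t$, and $sw_3u_3t$.
- In all other cases, use $sw_1u_2u_3t$, $sw_2v_2t$, and $sw_3v_3t$. □

### B. A Bound Below the Cut-Set Value

At rates close to 3, the first two cases above force the bundles $sw_1$, $u_2u_3$, and $u_3t$ to carry nearly independent data. The next proof shows that an adversary on $w_2u_2$ and $w_3u_3$ can exploit this independence.

*Lemma 7:* If $\mathbf f\in\mathcal F_{R,z}$, then $R\le\dfrac{8b}{3(b-z)}$.

*Proof:* Fix $\varepsilon>0$ and a zero-error code of rate $R$ and length $N$ on the flow $(f_e+\varepsilon)$. The *transcript* of an edge for a message is the sequence of symbols that it carries in the attack-free run.

Let $\mathcal C$ be a largest set of messages with identical transcripts on all reverse edges. Put
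$$\eta=\log|\mathcal C|\ge N(R-\varepsilon|\mathcal E|),\qquad\beta=Nb\Big(\frac1{b-z}+\varepsilon\Big).$$
A bundle has at most $2^\beta$ transcripts. Denote the transcripts on $sw_i$, $u_2u_3$, and $u_3t$ by $M_i$, $X_2$, and $X_3$. Let $Y$ be the joint transcript on $v_2t$ and $v_3t$. On $\mathcal C$, everything sent by $w_i$ is a function of $M_i$, and $X_2$ is a function of $(M_1,M_2)$.

We use the following splicing argument. Label each node with a message in $\mathcal C$. Call an edge *inconsistent* if its transcripts for the labels of its two ends differ. If at most $z$ edges are inconsistent, then $s$ and $t$ have the same label. To see this, let $s$ send its label, and let the adversary deliver on each inconsistent edge the transcript for the label of its head. By induction over the steps, every node behaves as in the attack-free run for its own label. The sink therefore outputs its own label, and this output must be correct.

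Reverse edges are never inconsistent. We allow all $z-2$ direct edges to be inconsistent, which leaves room for two more. This yields three facts about $m,m',g,g'\in\mathcal C$.

(a) *If $m$ and $m'$ agree on $(M_1,X_2,M_3)$, then $m=m'$.* Label $s,w_2,u_2$ with $m$, and all other nodes with $m'$. Apart from direct edges, only the two edges $w_2v_2$ can be inconsistent.

(b) *If $m$ and $m'$ agree on $(M_1,M_2,X_3)$, then $m=m'$.* Label $s,w_3,u_3$ with $m$, and all other nodes with $m'$. Apart from direct edges, only the two edges $w_3v_3$ can be inconsistent.

(c) *If $M_1(m)=M_1(g)$, $X_2(g)=X_2(g')$, $X_3(g')=X_3(m')$, and $Y(m)=Y(m')$, then $m=m'$.* Label $u_2$ with $g$, $u_3$ with $g'$, $t$ with $m'$, and all other nodes with $m$. Apart from direct edges, only $w_2u_2$ and $w_3u_3$ can be inconsistent.

Draw a message uniformly from $\mathcal C$. By (a), $H(M_1,X_2)\ge\eta-\beta$. Since $X_2$ is a function of $(M_1,M_2)$,
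$$H(M_2\mid M_1,X_2)=H(M_1,M_2)-H(M_1,X_2)\le3\beta-\eta .$$
By (b), $\eta\le H(M_1,X_2,X_3)+H(M_2\mid M_1,X_2)$. Hence $H(M_1,X_2,X_3)\ge2\eta-3\beta$, and
$$H(X_2\mid M_1,X_3)\ge2\eta-5\beta.\tag{10}$$

For $m\in\mathcal C$, define
$$\mathcal X(m)=\{X_2(g):g\in\mathcal C,\ M_1(g)=M_1(m),\ X_3(g)=X_3(m)\}.$$
We count the pairs $(m,x)$ with $x\in\mathcal X(m)$ in two ways. The mean of $\log|\mathcal X(m)|$ is at least $H(X_2\mid M_1,X_3)$. By (10) and Jensen's inequality, there are at least $2^{3\eta-5\beta}$ pairs.

On the other hand, if $x\in\mathcal X(m)\cap\mathcal X(m')$ and $Y(m)=Y(m')$, then (c) gives $m=m'$. A pair is thus determined by $(x,Y(m))$, and there are at most $2^{3\beta}$ pairs.

Consequently $3\eta\le8\beta$. Dividing by $N$ and letting $\varepsilon\to0$ proves the lemma. □

*Proof of Theorem 2:* The region $\mathcal F_{R,z}$ is convex, is preserved when entries increase, and scales linearly with $R$ [1, Proposition 1]. We may therefore take $R=3$.

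Choose $b$ with $\lambda<9(b-z)/(8b)$. By Lemma 7, $\lambda\mathbf f\notin\mathcal F_{3,z}$. Some hyperplane strictly separates $\lambda\mathbf f$ from this nonempty closed convex region. Its normal $\boldsymbol\psi$, directed toward the region, is nonnegative because the region is preserved when entries increase. With these prices, the minimum cost exceeds $\lambda\sum_e\psi_ef_e$. Lemma 6 now gives the theorem. □

## VII. Benefit of Randomization

With coins, the sinks can verify a block after receiving it, so the source can try the possible attacked sets one after another. The remaining obstacle is that intermediate nodes must learn which set is being tried. We show that the nodes which may be misinformed can always be left out.

Fix a $z$-admissible two-way network. For an edge set $\mathcal A$, let $\kappa_{\mathcal A}(\mathcal S)$ be the number of its edges with head in $\mathcal S$. For each $\mathcal A$ with $|\mathcal A|\le z$, fix a set $\mathcal S_{\mathcal A}\subseteq\mathcal V\setminus(\{s\}\cup\mathcal D)$ that is maximal under inclusion subject to
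$$\partial(\mathcal S_{\mathcal A})\le2\kappa_{\mathcal A}(\mathcal S_{\mathcal A}).\tag{11}$$
Such a set exists, since the empty set satisfies (11).

*Lemma 8:* There is a deterministic procedure by which $s$ announces a symbol, such that every node outside $\mathcal S_{\mathcal A}$ obtains the symbol correctly whenever the attacked set is $\mathcal A$, $|\mathcal A|\le z$.

The proof is given in Appendix B.

*Proof of Theorem 3:* Let $\mathbf f\in\mathcal B_{R,z}$, and put $\mathcal U_{\mathcal A}=\mathcal A\cup\mathcal E(\mathcal S_{\mathcal A})$. By (11), Lemma 4 applies to $\mathcal S_{\mathcal A}$ and the edges of $\mathcal A$ whose heads lie outside $\mathcal S_{\mathcal A}$. So $\mathbf f$ survives $\mathcal U_{\mathcal A}$. Fix $\varepsilon>0$ and apply Lemma 2 to these sets.

List the $J$ sets of at most $z$ edges. The source keeps a guess, initially the first set in the list. A frame proceeds as follows.

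1) The source announces its guess by Lemma 8.
2) One block is sent. A node that obtained the guess $\mathcal A$ runs the code masked by $\mathcal U_{\mathcal A}$. Each sink forms an estimate of the block.
3) The blocks are identified with distinct binary polynomials of degree at most $\nu$. Only now does the source draw a uniform point from the smallest binary extension field with at least $\nu^2$ elements. It sends this point, and the value of the block at it, to every sink.
4) Each sink reports whether its estimate has that value. If all estimates do, the source tells the sinks to accept. Otherwise, it takes the next guess and repeats the block in the next frame.

Phases 3 and 4 use majority decisions over $2z+1$ link-disjoint paths, so they are reliable.

When the guess equals the attacked set $\mathcal A$, all nodes outside $\mathcal S_{\mathcal A}$ use the right mask, and the frame succeeds by Lemma 1. The source never abandons this guess. Hence $B+J$ frames suffice for $B$ blocks.

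A wrong estimate is fixed before the point is drawn, so it passes with probability at most $1/\nu$. The total error probability is at most $(B+J)|\mathcal D|/\nu$.

The control phases use $O(\log n)$ bits per frame, and the number of steps in a frame does not depend on $n$. Fix a large $B$, put $N=\lfloor B\nu/R\rfloor$, and let $n\to\infty$. We obtain codes on the flow $(f_e+3\varepsilon)$ with vanishing error probability. Letting $\varepsilon\to0$ and using Proposition 1 completes the proof. □

Thus, in two-way networks, randomization never lowers the minimum cost for $z=1$. For every $z\ge2$, it lowers the cost strictly in some instances.

## VIII. Conclusion

For two-way networks with one Byzantine edge, the minimum cost zero-error flow is given by the linear program (2) whenever the problem is feasible. This holds for arbitrary nonnegative prices and any number of sinks. The statement does not extend to any $z\ge2$, although it holds for every $z$ with unpredictable coins and vanishing error.

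The allocation can be computed efficiently for fixed $z$, but the codes constructed here are very long, and we make no claim about their efficiency. The exact zero-error minimum cost for $z\ge2$, and for networks with one-way links, is not determined here.

## Appendix A: Proofs of Lemmas 4 and 5

*Proof of Lemma 4:* Consider a source-sink cut of $\mathcal G-\mathcal S$. One of its two sides is joined to $\mathcal S$ by at most $\lfloor\partial(\mathcal S)/2\rfloor$ links. Put $\mathcal S$ on the other side. The resulting cut of $\mathcal G$ has at most $\lfloor\partial(\mathcal S)/2\rfloor$ additional forward edges.

Apply (1) with these edges and $\mathcal A$ deleted. It shows that the original cut carries flow at least $R$ outside $\mathcal A$. The max-flow min-cut theorem gives the claim. □

*Proof of Lemma 5:* Call a node set $\mathcal S$ *thin* if it avoids $s$, induces a connected subgraph, and has $\partial(\mathcal S)\le2$. Thin sets avoid the core. By Menger's theorem, each node outside the core lies in a set that avoids $s$ and has at most two boundary links. Its connected component within that set is thin.

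Let $\mathcal S$ and $\mathcal S'$ be thin. If they are disjoint and adjacent, then $\partial(\mathcal S\cup\mathcal S')\le2+2-2=2$. Suppose instead that they meet and neither contains the other. By connectedness, $\mathcal S\cap\mathcal S'$ has a link to each of $\mathcal S\setminus\mathcal S'$ and $\mathcal S'\setminus\mathcal S$. Submodularity gives
$$\partial(\mathcal S\cup\mathcal S')\le\partial(\mathcal S)+\partial(\mathcal S')-\partial(\mathcal S\cap\mathcal S')\le2 .$$
In both cases the union is thin. The maximal thin sets are therefore disjoint and nonadjacent, and they are exactly the pockets. □

## Appendix B: Proof of Lemma 8

We first show that, if $|\mathcal A|,|\mathcal A'|\le z$ and $v\notin\mathcal S_{\mathcal A}\cup\mathcal S_{\mathcal A'}$, then some directed path from $s$ to $v$ avoids $\mathcal A\cup\mathcal A'$.

Let $\mathcal Y$ be the set of nodes that cannot be reached from $s$ after $\mathcal A\cup\mathcal A'$ is deleted. By admissibility, $\mathcal Y$ contains no sink. Suppose that $\mathcal X=\mathcal Y\setminus(\mathcal S_{\mathcal A}\cup\mathcal S_{\mathcal A'})$ is nonempty.

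Exactly $\partial(\mathcal X)$ edges enter $\mathcal X$. Each belongs to $\mathcal A\cup\mathcal A'$ or has its tail in $\mathcal S_{\mathcal A}\cup\mathcal S_{\mathcal A'}$. By symmetry, assume that at least half of them belong to $\mathcal A$ or have their tail in $\mathcal S_{\mathcal A}$. If $q$ links join $\mathcal X$ to $\mathcal S_{\mathcal A}$, then $\partial(\mathcal X)\le2\kappa_{\mathcal A}(\mathcal X)+2q$. Consequently,
$$\partial(\mathcal S_{\mathcal A}\cup\mathcal X)=\partial(\mathcal S_{\mathcal A})+\partial(\mathcal X)-2q\le2\kappa_{\mathcal A}(\mathcal S_{\mathcal A}\cup\mathcal X).$$
This contradicts the maximality of $\mathcal S_{\mathcal A}$, and proves the claim.

We now use the repetition scheme of [1, Theorem 1], with a different adversary family for each node. The source sends the symbol along every simple path to $v$. Node $v$ looks for a set $\mathcal A'$ with $|\mathcal A'|\le z$ and $v\notin\mathcal S_{\mathcal A'}$, such that all paths avoiding $\mathcal A'$ delivered the same value. It outputs that value, or a default value if there is no such set.

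Suppose that the attacked set is $\mathcal A$ and $v\notin\mathcal S_{\mathcal A}$. Then $\mathcal A$ qualifies. For any qualifying $\mathcal A'$, the claim gives a path that avoids both sets. This path delivers the true symbol, so the output is correct. □
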